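\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Nh}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Cb}{\overline{C}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Guaranteed reduced basis error bounds for non-symmetric eigenvalue problems with a G\aa rding inequality: application to multigroup neutron diffusion}
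\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns the Galerkin reduced basis approximation of the dominant eigenvalue $k$ of a parametrized non-symmetric matrix pencil, and of its left and right eigenvectors. Conjungo Taumhas, Dusson, Ehrlacher, Leli\`evre and Madiot bound the errors by residual norms times prefactors. Their prefactors depend on the unknown solution and are estimated heuristically. For affinely parametrized pencils satisfying a G\aa rding inequality with known constants, we obtain prefactors that are computed online, at a cost independent of the high-fidelity dimension. Whenever an online test is passed, the bounds are guaranteed and the enclosed eigenvalue is proved to be simple and dominant. If the dominant eigenvalue is uniformly isolated and the reduced space contains a suitable initial space, the test is passed for every parameter. The prefactors then exceed the sharp value $1/(\alpha k)$, where $\alpha$ is the ellipticity constant, by as little as desired. The spectral gap affects only the size of the initial space needed for this. We bound that size and apply the results to multigroup neutron diffusion.
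\end{abstract}

\section{Introduction}

Optimizing the loading of a nuclear core requires the dominant eigenvalue $k_\mu$ of a large non-symmetric problem $B_\mu u=kA_\mu u$ for many values of a parameter $\mu$. A reduced basis method replaces this problem by its projection on a space of small dimension $N$. We ask how the result can be certified without returning to the large problem.

Our starting point is the work of Conjungo Taumhas, Dusson, Ehrlacher, Leli\`evre and Madiot \cite{CDELM}. Their main estimates (Propositions 3.4 and 3.7 of the arXiv version) bound the eigenvector errors by multiples of the direct and adjoint residual norms $\|R_N\|$ and $\|R_N^*\|$, and give
\begin{equation}\label{eq:source}
|k-k_N|\le C_N^k\,\eta_N,\qquad \eta_N:=\frac{\|R_N\|\,\|R_N^*\|}{|\langle u_N^*,Au_N\rangle|}.
\end{equation}
The \emph{prefactor} $C_N^k$ is the norm of a full-size operator built from the exact eigenvalue and eigenvectors, and it grows at least like the inverse of the spectral gap. In computations it is replaced by a constant fitted on a few parameter values, so that the estimator actually used is not a guaranteed bound.

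Reduced basis error estimates for symmetric eigenvalue problems can be found in \cite{FMPV,HWD,MSZ}. For non-self-adjoint problems, the finite element estimators of \cite{HR,GGMO,GP} contain constants or remainders that are not computed. Guaranteed information on a single operator is available from perturbation theory \cite{Stewart}, verified computation \cite{NPW,BNT}, computable inf-sup bounds \cite{CF} or, under cone assumptions, Collatz--Wielandt quotients \cite{IV}. Applied parameter by parameter, these methods work with the full discretization. The estimates closest in form to ours are those of Nakatsukasa \cite{Nak} and of Haas and Nakatsukasa \cite{HN}. They showed that the residuals of the \emph{other} Ritz pairs can remove the small gap from the leading constant. Their results are for symmetric problems and take as input the distance to the spectrum of the discarded block. In our setting there is no min-max principle, the Ritz values may be complex, defective or spurious, and the discarded block has to be controlled online.

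We assume that the dependence on $\mu$ is affine, with $Q$ terms, and that a G\aa rding inequality holds with known constants (Assumption~\ref{ass:struct}). The neutron diffusion model of \cite{CDELM} has both properties in the $H^1$ norm. We make three contributions.

First, we give an online test and online prefactors such that, when the test is passed, the high-fidelity problem has a simple dominant eigenvalue and all three error bounds hold (Theorem~\ref{thm:main}). No information on the high-fidelity spectrum is used. To our knowledge, these are the first guaranteed bounds of this kind for non-symmetric problems with an online cost independent of the high-fidelity dimension.

Second, suppose that the dominant eigenvalue is uniformly isolated, with resolvent bound $\kappa$, and that the reduced space contains a sufficiently rich initial space. Then the test is passed for every $\mu$, the eigenvector estimators are efficient, and the eigenvalue prefactor satisfies
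\[
\Cb_N^k\le\frac{1+c\delta^2}{\alpha k},\qquad\text{whereas}\qquad
C_N^k\ge\frac{1-c\delta^2}{\|A\|\,|k-k'|}\quad\text{for every eigenvalue }k'\ne k
\]
(Theorem~\ref{thm:eff}). Here $\alpha$ is the ellipticity constant, $\delta$ is a small number of our choice, and $c$ does not depend on $\kappa$. The value $1/(\alpha k)$ is sharp. Under these hypotheses the well-posedness of the reduced problem, which is assumed in \cite{CDELM}, is proved, and the greedy algorithm converges at a stretched exponential rate.

Third, we bound the dimension of the initial space. For fixed $Q$ it is polylogarithmic in $\kappa$ (Proposition~\ref{prop:size}). For a Cartesian core with Dirichlet conditions, a second bound is linear in the number of assemblies and polynomial in $\kappa$ (Proposition~\ref{prop:coarse}).

As in \cite{CDELM}, errors are measured against the high-fidelity discrete problem. The estimates of \cite{CDELM} allow arbitrary trial vectors, while ours concern the Galerkin solutions. We assume exact arithmetic and report no numerical experiments.

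Section~\ref{sec:setting} introduces the two eigenvalue problems. The guaranteed bounds are proved in Section~\ref{sec:apost} and analyzed in Section~\ref{sec:eff}. Section~\ref{sec:neutron} treats neutron diffusion.

\section{Reduced basis approximation of non-symmetric pencils}\label{sec:setting}

This section fixes the notation and the structural assumption.

\subsection{High-fidelity problem}

Let $\R^\Nh$ carry a scalar product $\langle\cdot,\cdot\rangle$, with vector and operator norms $\|\cdot\|$. We use orthonormal coordinates, so that adjoints of real matrices are transposes. Spaces are complexified when needed, and $X^T$ never includes complex conjugation. For $\mu$ in a set $\cP$ and $A_\mu,B_\mu\in\R^{\Nh\times\Nh}$, we consider
\begin{equation}\label{eq:hf}
B_\mu u_\mu=k_\mu A_\mu u_\mu,\qquad B_\mu^Tu_\mu^*=k_\mu A_\mu^Tu_\mu^*,\qquad \|u_\mu\|=\|u_\mu^*\|=1.
\end{equation}
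We say that such a problem has a \emph{dominant eigenvalue} $k_\mu$ if $A_\mu$ is invertible and $k_\mu$ is a positive, algebraically simple eigenvalue of $A_\mu^{-1}B_\mu$ that exceeds the modulus of every other eigenvalue. The index $\mu$ is dropped when it is fixed.

\begin{assumption}\label{ass:struct}
The matrices $A_\mu$ and $B_\mu$ are linear combinations, with known coefficients, of fixed real matrices $E_1,\dots,E_Q$. There are a fixed symmetric matrix $0\le J\le I$, with seminorm $|v|_J:=\langle v,Jv\rangle^{1/2}$, and known constants $\alpha,\beta_B,\gamma>0$, $\beta_A\ge0$ such that, for all $\mu\in\cP$ and $v,w\in\R^\Nh$,
\begin{equation}\label{eq:garding}
\langle v,A_\mu v\rangle\ge\alpha\|v\|^2-\beta_A|v|_J^2,\qquad
|\langle w,B_\mu v\rangle|\le\beta_B|v|_J|w|_J,\qquad \|A_\mu\|\le\gamma.
\end{equation}
\end{assumption}

These inequalities extend to complex vectors, with a real part in the first one. Let $\nu_1\ge\dots\ge\nu_\Nh$ be the eigenvalues of $J$, let $\ell_i$ be orthonormal eigenvectors, and put $\nu_i=0$ for $i>\Nh$. For an integer $m\le\Nh$ chosen offline, set
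\begin{equation}\label{eq:L}
L:=(\sqrt{\nu_1}\,\ell_1,\dots,\sqrt{\nu_m}\,\ell_m),\qquad\text{so that}\qquad
\|L\|\le1,\quad |v|_J^2\le\|L^Tv\|^2+\nu_{m+1}\|v\|^2.
\end{equation}
Any bounded family satisfies \eqref{eq:garding} with $J=I$, but the results are useful when the $\nu_i$ decay. In Section~\ref{sec:neutron}, $\|\cdot\|$ and $|\cdot|_J$ are the $H^1$ and $L^2$ norms, and the decay is uniform in the mesh.

\subsection{Reduced-order model}

Let the columns of $V\in\R^{\Nh\times N}$ be an orthonormal basis of the reduced space $\V$. Put $A_N=V^TAV$ and $B_N=V^TBV$. When $A_N$ is invertible, the eigenvalues of $A_N^{-1}B_N$ are called Ritz values. If the reduced problem has a dominant eigenvalue $k_N$, we choose real unit vectors with $B_N\xi_N=k_NA_N\xi_N$ and $B_N^T\xi_N^*=k_NA_N^T\xi_N^*$, and set
\[
u_N=V\xi_N,\quad u_N^*=V\xi_N^*,\quad R_N=(B-k_NA)u_N,\quad R_N^*=(B-k_NA)^Tu_N^*.
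\]
The number $a_N:=\langle u_N^*,Au_N\rangle$ is nonzero because $k_N$ is simple. We define $\eta_N$ by \eqref{eq:source}, and the eigenvector errors by
\[
e_N^u:=\dist(u_N,\Span\{u\}),\qquad e_N^{u^*}:=\dist(u_N^*,\Span\{u^*\}).
\]
Let $M=A^{-1}B$, and let $I-P$ be its spectral projector at $k$. The prefactor of \cite{CDELM} can be written as
\begin{equation}\label{eq:oldC}
C_N^k=\big\|(M-kI)(M-k_NI)^{-2}PA^{-1}\big\|,
\end{equation}
where $M-k_NI$ is inverted on $\Ran P$.

\begin{remark}\label{rem:spurious}
A space may contain both exact eigenvectors and still give a wrong answer. Take $A=I_3$, $Be_1=e_1$, $Be_2=0$, $Be_3=4e_2$ and $\V=\Span\{e_1,e_2+e_3\}$. Then $k=1$ and $u=u^*=e_1\in\V$, but $k_N=2$. Adding the snapshots $u,u^*$ changes nothing. This is why an initial space appears in Section~\ref{sec:eff}.
\end{remark}

\section{Guaranteed \emph{a posteriori} error estimation}\label{sec:apost}

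In this section $\mu$ is fixed, Assumption~\ref{ass:struct} holds and $A_N$ is invertible. Nothing is assumed about the high-fidelity spectrum. Section~\ref{sec:block} controls the part of the pencil that the reduced model discards. The error bounds follow in Section~\ref{sec:bounds}, and their evaluation is described in Section~\ref{sec:online}.

\subsection{Estimates on the discarded block}\label{sec:block}

The direct and adjoint Galerkin projectors onto $\V$ are $\Pi=VA_N^{-1}V^TA$ and $\Pi^*=VA_N^{-T}V^TA^T$. Define the residual matrices
\[
\cR:=(I-\Pi^*)^TBV=BV-AVA_N^{-1}B_N,\qquad
\cR^*:=(I-\Pi)^TB^TV=B^TV-A^TVA_N^{-T}B_N^T.
\]
Their columns are orthogonal to $\V$. They map Ritz vectors to residuals: $\cR\xi_N=R_N$ and $\cR^*\xi_N^*=R_N^*$.

Let $V_\perp$ be an orthonormal basis of $\V^\perp$, and put $Z=(I-\Pi)V_\perp$ and $Z^*=(I-\Pi^*)V_\perp$. These matrices serve only in the proofs. Since $V_\perp^TZ=V_\perp^TZ^*=I$, the matrices $(V,Z)$ and $(V,Z^*)$ are invertible, and $\|Zy\|,\|Z^*y\|\ge\|y\|$. Since $V^TAZ=0$ and $Z^{*T}AV=0$, we have for $z\in\Cx$
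\begin{equation}\label{eq:block}
(V,Z^*)^T(zA-B)(V,Z)=
\begin{pmatrix} zA_N-B_N&-\cR^{*T}V_\perp\\ -V_\perp^T\cR& zA_\perp-B_\perp\end{pmatrix},
\end{equation}
where $A_\perp:=Z^{*T}AZ$ and $B_\perp:=Z^{*T}BZ$. We control these two blocks through the numbers
\begin{gather*}
\chi:=\max\{\|\Pi\|,\|\Pi^*\|\},\qquad
\zeta^2:=\max\{\|L^T(I-\Pi)\|^2,\|L^T(I-\Pi^*)\|^2\}+\nu_{m+1}\chi^2,\\
\alpha_N:=\alpha-\beta_A\zeta^2,\qquad \tau_N:=\beta_B\zeta^2.
\end{gather*}
The number $\zeta$ plays the role of the projection error constants of verified finite element computation \cite{LO,NPW}.

\begin{lemma}\label{lem:tail}
For all $v$, we have $|(I-\Pi)v|_J\le\zeta\|v\|$ and $|(I-\Pi^*)v|_J\le\zeta\|v\|$. Moreover $\|A_\perp\|\le\gamma\chi^2$. If $\alpha_N>0$, then for all $y$
\begin{equation}\label{eq:tail}
\|A_\perp y\|\ge\alpha_N\|Zy\|,\qquad \|A_\perp^Ty\|\ge\alpha_N\|Z^*y\|,\qquad \|B_\perp\|\le\tau_N.
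\end{equation}
\end{lemma}

\begin{proof}
A projector other than $0$ and $I$ has the same norm as its complement \cite{Szyld}. Hence $\|I-\Pi\|,\|I-\Pi^*\|\le\chi$. This bounds $\|A_\perp\|$ and, with \eqref{eq:L}, gives the first claim. The bound on $B_\perp$ then follows from \eqref{eq:garding}. The range of $Z-Z^*$ lies in $\V$, so $A_\perp=Z^TAZ$. For real $y$,
\[
\|y\|\,\|A_\perp y\|\ge\langle Zy,AZy\rangle\ge\alpha\|Zy\|^2-\beta_A\zeta^2\|y\|^2\ge\alpha_N\|Zy\|\,\|y\|.
\]
Complex $y$ are handled by separating real and imaginary parts. The bound for $A_\perp^T$ follows by transposing $A$.
\end{proof}

\begin{lemma}[Eigenvalue count]\label{lem:count}
Let $r>0$. Suppose that no Ritz value has modulus $r$ and that
\begin{equation}\label{eq:count}
\tau_N+\max_{|z|=r}\|\cR(zA_N-B_N)^{-1}\cR^{*T}\|<\alpha_Nr.
\end{equation}
Then $A$ is invertible and no eigenvalue of $A^{-1}B$ has modulus $r$. The region $|z|>r$ contains as many eigenvalues as Ritz values, counted with algebraic multiplicity. If this number is one, the eigenvalue and the Ritz value are real and have the same sign.
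\end{lemma}

\begin{proof}
Condition \eqref{eq:count} forces $\alpha_N>0$, so $A_\perp$ and $A$ are invertible. For $t\in[0,1]$, consider the real matrix
\[
M_t=\begin{pmatrix}A_N&0\\0&A_\perp\end{pmatrix}^{-1}
\begin{pmatrix}B_N&\cR^{*T}V_\perp\\ tV_\perp^T\cR&tB_\perp\end{pmatrix}.
\]
By \eqref{eq:block}, $M_1$ is similar to $A^{-1}B$. The eigenvalues of $M_0$ are the Ritz values and zeros. A point $z$ of modulus $r$ is an eigenvalue of $M_t$ only if the Schur complement
\[
zA_\perp-t\big(B_\perp+V_\perp^T\cR(zA_N-B_N)^{-1}\cR^{*T}V_\perp\big)
\]
is singular, which \eqref{eq:tail} and \eqref{eq:count} exclude. So the number of eigenvalues in $|z|>r$ does not depend on $t$. If there is only one, it equals its conjugate. It is continuous in $t$ and avoids $[-r,r]$, so its sign is constant.
\end{proof}

\subsection{Error estimates on the eigenvalue and the eigenvectors}\label{sec:bounds}

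Suppose now that the reduced problem has a dominant eigenvalue $k_N$. The spectral projector of $A_N^{-1}B_N$ at $k_N$ is $P_N=\xi_N\xi_N^{*T}A_N/a_N$. The rational function
\begin{equation}\label{eq:Gamma}
\Gamma(z):=(zA_N-B_N)^{-1}-\frac{\xi_N\xi_N^{*T}}{a_N(z-k_N)}=(zI-A_N^{-1}B_N)^{-1}(I-P_N)A_N^{-1}
\end{equation}
vanishes at infinity and has poles only at the other Ritz values. A radius $r\in(0,k_N)$ is \emph{admissible} if it exceeds the moduli of these other Ritz values. When $\eta_N=0$ we also admit $r=k_N$, and read $\eta_N/(k_N-r)$ as $0$. For admissible $r$, put
\[
\theta(r):=\tau_N+\max_{|z|=r}\|\cR\Gamma(z)\cR^{*T}\|,\qquad
\omega(r):=\max_{|z|=r}\,\max\big\{\|\cR\Gamma(z)\|,\|\Gamma(z)\cR^{*T}\|\big\}.
\]
Both functions are continuous, and they are nonincreasing by the maximum principle.

\begin{theorem}[Guaranteed estimation]\label{thm:main}
Let Assumption~\ref{ass:struct} hold, and let the reduced problem have a dominant eigenvalue $k_N$. Suppose that some admissible radius $r$ passes the test
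\begin{equation}\label{eq:test}
\theta(r)+\frac{\eta_N}{k_N-r}<\alpha_Nr.
\end{equation}
Then the high-fidelity problem has a dominant eigenvalue $k$, its other eigenvalues have modulus less than $r$, and
\begin{equation}\label{eq:bounds}
|k-k_N|\le\Cb_N^k\,\eta_N,\qquad e_N^u\le\Cb_N^u\|R_N\|,\qquad e_N^{u^*}\le\Cb_N^u\|R_N^*\|,
\end{equation}
where, with $g_N:=\alpha_Nk_N-\theta(r)$,
\begin{equation}\label{eq:newC}
\Cb_N^k:=\frac{2}{g_N+\sqrt{g_N^2-4\alpha_N\eta_N}},\qquad \Cb_N^u:=(1+\omega(r))\,\Cb_N^k.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:general}
The proof uses $\alpha_N$ and $\tau_N$ only through \eqref{eq:tail}. The theorem therefore holds for any real pencil and any numbers satisfying \eqref{eq:tail}. For example, $AZ=V_\perp A_\perp$ and $A^TZ^*=V_\perp A_\perp^T$, so a lower bound on the smallest singular value of $A$ can serve as $\alpha_N$. One may also replace $\theta(r)$ and $\omega(r)$ by upper bounds.
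\end{remark}

\begin{proof}
If $r=k_N$, then $\eta_N=0$, the test holds at slightly smaller radii, and we pass to the limit. So let $r<k_N$, and write $\theta=\theta(r)$, $\omega=\omega(r)$. By \eqref{eq:Gamma},
\begin{equation}\label{eq:split}
\cR(zA_N-B_N)^{-1}\cR^{*T}=\cR\Gamma(z)\cR^{*T}+\frac{R_NR_N^{*T}}{a_N(z-k_N)}.
\end{equation}
Thus \eqref{eq:test} implies \eqref{eq:count}. By Lemma~\ref{lem:count}, exactly one eigenvalue $k$ lies in $|z|\ge r$, it is simple, and $k>r$.

Write a corresponding real eigenvector as $\hat u=V\xi+Zy$. By \eqref{eq:block},
\begin{equation}\label{eq:rows}
(kA_N-B_N)\xi=\cR^{*T}V_\perp y,\qquad (kA_\perp-B_\perp)y=V_\perp^T\cR\xi.
\end{equation}
Define $t$ by $P_N\xi=t\xi_N$. Multiplying the first equation by $(I-P_N)A_N^{-1}$ and by $\xi_N^{*T}$ gives, respectively,
\begin{equation}\label{eq:xi}
\xi=t\xi_N+\Gamma(k)\cR^{*T}V_\perp y,\qquad t\,a_N(k-k_N)=\langle R_N^*,V_\perp y\rangle.
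\end{equation}
The second equation of \eqref{eq:rows} becomes
\begin{equation}\label{eq:y}
(kA_\perp-\Theta)y=t\,V_\perp^TR_N,\qquad \Theta:=B_\perp+V_\perp^T\cR\Gamma(k)\cR^{*T}V_\perp.
\end{equation}
Since $k>r$, the maximum principle gives $\|\Theta\|\le\theta$ and $\|\Gamma(k)\cR^{*T}\|\le\omega$. By \eqref{eq:tail},
\[
(\alpha_Nk-\theta)\|Zy\|\le|t|\,\|R_N\|,\qquad\text{with }\alpha_Nk-\theta>0.
\]
If $t=0$, then $y=0$ and $\xi=0$, which is impossible. We scale $\hat u$ so that $t=1$. From \eqref{eq:xi} and $\|y\|\le\|Zy\|$ we obtain
\begin{equation}\label{eq:implicit}
|k-k_N|\le\frac{\eta_N}{\alpha_Nk-\theta},\qquad
\|\hat u-u_N\|\le\frac{(1+\omega)\|R_N\|}{\alpha_Nk-\theta}.
\end{equation}

It remains to remove $k$ from the denominators. The concave quadratic $\varphi(s)=(k_N-s)(\alpha_Ns-\theta)-\eta_N$ satisfies $\varphi(r)>0$ by \eqref{eq:test}, and $\varphi(k)\le0$ by \eqref{eq:implicit}. So it has two real roots, and $k>r$ is at least the larger root $s_+$. Solving for $s_+$ gives
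\[
\alpha_Nk-\theta\ge\alpha_Ns_+-\theta=\tfrac12\Big(g_N+\sqrt{g_N^2-4\alpha_N\eta_N}\Big).
\]
This proves the first two bounds in \eqref{eq:bounds}. Transposing $A$ and $B$ exchanges $\cR$ and $\cR^*$ and transposes $\Gamma$. It leaves the test and the prefactors unchanged, so the third bound follows.
\end{proof}

\begin{remark}[Sharpness]\label{rem:sharp}
In the form given in Remark~\ref{rem:general}, the eigenvalue bound is the best possible function of $\alpha_N$, $k_N$, $\theta$ and $\eta_N$. Take
\[
A=\alpha I_2,\qquad B=\alpha\begin{pmatrix}k_N&-t\\ t&s\end{pmatrix},\qquad \V=\Span\{e_1\},\qquad s,t\ge0,\quad 2t<k_N-s.
\]
Then \eqref{eq:tail} holds with $\alpha_N=\alpha$ and $\tau_N=\theta=\alpha s$, we have $\eta_N=\alpha t^2$, and $r=(k_N+s)/2$ passes the test. The characteristic equation is $\varphi(k)=0$, so $|k-k_N|=\Cb_N^k\eta_N$. For $s=0$ this reads $|k-k_N|=\eta_N/(\alpha k)$.
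\end{remark}

\subsection{Online evaluation}\label{sec:online}

Offline, we store the Gram matrix of the columns of $V$, $L$, $E_qV$ and $E_q^TV$, $1\le q\le Q$. The matrices $\cR$, $\cR^*$, $(I-\Pi)^TL$, $(I-\Pi^*)^TL$, $AVA_N^{-1}$ and $A^TVA_N^{-T}$ are combinations of these columns, and the last two have norms $\|\Pi^*\|$ and $\|\Pi\|$. Their Gram matrices are assembled online in $O(Q^2N^2+QNm+(N+m)^3)$ operations. They determine $\chi$, $\zeta$ and $\eta_N$.

In $\theta$ and $\omega$ we may replace $\cR$ and $\cR^*$ by the square roots of their $N\times N$ Gram matrices. The maxima are then $H^\infty$ norms of rational functions of order less than $N$. They can be bounded from above to any accuracy by bisection, with one eigenvalue problem of size $O(N)$ per step \cite{BBK}. If the Ritz values $k_{N,j}$ are all simple, with $k_{N,1}=k_N$, partial fractions also give the explicit bound
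\[
\theta(r)\le\tau_N+\sum_{j\ge2}\frac{\eta_{N,j}}{r-|k_{N,j}|},
\]
where $\eta_{N,j}$ is the indicator \eqref{eq:source} of the $j$th Ritz triple. This sum is the non-symmetric counterpart of the one in \cite[Theorem 1]{HN}.

Finally, a single radius will be enough in Section~\ref{sec:eff}, namely
\begin{equation}\label{eq:rN}
r_N:=k_N-\frac{2\eta_N}{\alpha_Nk_N}.
\end{equation}
No online step involves a vector of size $\Nh$.

\section{Efficiency of the estimators and size of the prefactors}\label{sec:eff}

Theorem~\ref{thm:main} is useful only if the test can be passed with a small space. Section~\ref{sec:success} gives a sufficient condition on $\V$, Section~\ref{sec:size} constructs spaces that meet it, and Section~\ref{sec:greedy} treats the greedy algorithm. Throughout, we add the following hypothesis to Assumption~\ref{ass:struct}.

\begin{assumption}\label{ass:gap}
There are $0<k_-<k_+$ and $\kappa\ge1$ with the following property. For each $\mu\in\cP$, problem \eqref{eq:hf} has a dominant eigenvalue $k_\mu\le k_+$, and some radius $r_\mu\in[k_-,k_\mu)$, larger than the moduli of the other eigenvalues, satisfies
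\[
\|A_\mu^{-1}\|\le\kappa,\qquad \max_{|z|=r_\mu}\|(A_\mu-z^{-1}B_\mu)^{-1}\|\le\kappa.
\]
\end{assumption}

For a continuous family on a compact set $\cP$, such constants exist as soon as each problem has a dominant eigenvalue, which is the standing assumption of \cite{CDELM}. Indeed, a radius that works at one parameter works in a neighborhood of it. A small gap or strong non-normality makes $\kappa$ large. The online computation uses neither $\kappa$ nor $r_\mu$.

The letters $c$ and $\delta_0$ denote positive constants that depend only on $\alpha,\beta_A,\beta_B,\gamma,k_-,k_+$. In particular they do not depend on $\kappa$, $\Nh$, $N$, $m$ or $Q$. The value of $c$ may change from line to line.

\subsection{Success of the test}\label{sec:success}

Put $\sigma=\beta_A+\beta_B/k_-$, and let $m_0$ be the number of eigenvalues of $J$ above $\alpha/(2\sigma)$. For $\lambda\in\Cx$ with $|\lambda|\le1/k_-$, write
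\[
T=A_\mu-\lambda B_\mu,\qquad \widehat T=T+\sigma LL^T.
\]
If $m\ge m_0$, then \eqref{eq:garding} and \eqref{eq:L} give
\begin{equation}\label{eq:coercive}
\operatorname{Re}\langle v,\widehat Tv\rangle\ge\frac\alpha2\|v\|^2,\qquad \|\widehat T\|\le\hat\gamma:=\gamma+2\sigma.
\end{equation}
Note that $m_0\ge1$, because $T$ is singular at $\lambda=1/k_\mu$.

\begin{definition}
The space $\V$ is \emph{$(m,\varepsilon)$-resolving} if $\dist(x,\V)\le\varepsilon\|x\|$ for all $\mu\in\cP$, all $|\lambda|\le1/k_-$, and all $x\in\Cx^\Nh$ such that $Tx\in\Ran L$ or $T^Tx\in\Ran L$.
\end{definition}

This property passes to every larger space. The next lemma is a version of Schatz's argument \cite{Schatz}, arranged so that $\kappa$ multiplies $\varepsilon$ but not $\nu_{m+1}$.

\begin{lemma}\label{lem:stab}
Let $m\ge m_0$, let $\V$ be $(m,\varepsilon)$-resolving, and let $|\lambda|\le1/k_-$ be such that $\|T^{-1}\|\le\kappa$. For $x\in\V$, put $f=V^TTx$ and $h=\sigma\widehat T^{-1}LL^Tx$. Then $Th\in\Ran L$. If $\kappa\varepsilon\le\delta_0$ with $\delta_0$ small enough, then
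\[
\|Tx\|+\|x-h\|+\|Th\|\le c\|f\|,\qquad \|x\|+\|h\|\le c\kappa\|f\|.
\]
In particular $V^TTV$ is invertible. The same statements hold for $T^T$.
\end{lemma}

\begin{proof}
The definition of $h$ gives
\[
\|h\|\le c\|x\|,\qquad \widehat T(x-h)=Tx,\qquad Th=\sigma LL^T(x-h).
\]
Hence some $v\in\V$ satisfies $\|h-v\|\le c\varepsilon\|x\|$. Since $x-v\in\V$, \eqref{eq:coercive} yields
\[
\frac\alpha2\|x-v\|^2\le\big|\langle x-v,\,Tx+\widehat T(h-v)\rangle\big|\le\|x-v\|\,\big(\|f\|+c\varepsilon\|x\|\big).
\]
So $\|x-h\|\le c(\|f\|+\varepsilon\|x\|)$. On the other hand, $\|x\|\le\kappa\|Tx\|\le\kappa\hat\gamma\|x-h\|$. For small $\kappa\varepsilon$ the term $\varepsilon\|x\|$ is absorbed, and $\|x-h\|\le c\|f\|$. The other bounds follow from the three relations above.
\end{proof}

We also need to remove a pole with a constant that does not depend on its distance to the circle.

\begin{lemma}\label{lem:pole}
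Let $a>r>0$ and $\Phi(z)=\Phi_0(z)+X/(z-a)$. Suppose that the rational matrix function $\Phi_0$ has no pole in $|z|\ge r$ and vanishes at infinity. If $\|\Phi(z)\|\le b$ on $|z|=r$, then $\|X\|\le2b(a-r)$, and $\|\Phi_0(z)\|\le3b$ on $|z|=r$.
\end{lemma}

\begin{proof}
The factor $r(z-a)/(az-r^2)$ has modulus one on the circle. Its product with $z\Phi(z)$ is holomorphic in $|z|\ge r$, including at infinity, so it is bounded there by $rb$. At $z=a$ this reads $ar\|X\|/(a^2-r^2)\le rb$. The first claim follows, and the second follows from it by the triangle inequality.
\end{proof}

\begin{theorem}[Success of the test and efficiency]\label{thm:eff}
Let Assumptions~\ref{ass:struct} and~\ref{ass:gap} hold. There are $\delta_0,c>0$, depending only on $\alpha,\beta_A,\beta_B,\gamma,k_\pm$, with the following property. Let $\V$ be $(m,\varepsilon)$-resolving, with
\begin{equation}\label{eq:delta}
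\sqrt{\nu_{m+1}}+\kappa\varepsilon\le\delta\le\delta_0.
\end{equation}
Then the following holds for every $\mu\in\cP$.
\begin{enumerate}
\item[(i)] The reduced problem has a dominant eigenvalue, and $1/|a_N|\le c\kappa$. The radius $r_N$ of \eqref{eq:rN} is admissible and passes the test \eqref{eq:test}.
\item[(ii)] The prefactors at this radius satisfy
\[
\Cb_N^k\le\frac{1+c\delta^2}{\alpha k},\qquad \Cb_N^u\le\frac{1+c\delta}{\alpha k}.
\]
\item[(iii)] We have $\dist(u,\V)\le e_N^u\le\Cb_N^u\|R_N\|\le c\dist(u,\V)$, and likewise for $u^*$.
\item[(iv)] For every eigenvalue $k'\ne k$ of $A^{-1}B$, the prefactor \eqref{eq:oldC} satisfies
\[
C_N^k\ge\frac{1-c\delta^2}{\|A\|\,|k-k'|},\qquad\text{and}\qquad
\Cb_N^k\le(1+c\delta^2)\,\frac\gamma\alpha\,\frac{|k-k'|}{k}\,C_N^k.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The constant $1/(\alpha k)$ for the eigenvalue cannot be lowered. In Remark~\ref{rem:sharp}, take $s=0$, $J=\diag(1,t)$ and $m=1$, and let $t\to0$. Both assumptions hold with fixed constants, $\V$ is $(1,O(t))$-resolving, and $|k-k_N|=\eta_N/(\alpha k)$ for every $t$.
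\end{remark}

\begin{proof}
We take $\delta_0^2\le\alpha/(2\sigma)$, so that $m\ge m_0$, and decrease $\delta_0$ as needed. The hypotheses are invariant under transposition, so each estimate has an adjoint version.

\emph{Step 1: the discarded block.} Lemma~\ref{lem:stab} with $\lambda=0$ shows that $A_N$ is invertible and that $\|AVA_N^{-1}\|\le c$. With the adjoint version, $\chi\le c$. Put $F=(I-\Pi^*)^T=I-AVA_N^{-1}V^T$. Since $FAV=0$,
\begin{equation}\label{eq:F}
\|FAx\|\le c\dist(x,\V)\quad\text{for all }x,\qquad \|F\ell\|\le c\kappa\varepsilon\|\ell\|\quad\text{for }\ell\in\Ran L,
\end{equation}
where the second bound is the first one at $x=A^{-1}\ell$. Thus $\|L^T(I-\Pi^*)\|=\|FL\|\le c\kappa\varepsilon$, and likewise for $\Pi$. It follows that
\[
\zeta\le c\delta,\qquad \alpha-c\delta^2\le\alpha_N\le\alpha,\qquad \tau_N\le c\delta^2.
\]
Lemma~\ref{lem:tail} and \eqref{eq:garding} give $\|FB\|\le\beta_B\zeta\le c\delta$. As $\cR=FBV$, we get $\|\cR\|\le c\delta$, and likewise $\|\cR^*\|\le c\delta$.

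\emph{Step 2: the circle $|z|=r_\mu$.} Let $\lambda=1/z$ and $f\in\Cx^N$. Apply Lemma~\ref{lem:stab} to $x=V(A_N-\lambda B_N)^{-1}f$. Since $B=z(A-T)$,
\[
\cR(A_N-\lambda B_N)^{-1}f=FBx=FB(x-h)+zFAh-zFTh.
\]
The first term has norm at most $c\delta\|f\|$. Since $Th\in\Ran L$, \eqref{eq:F} bounds the other two by $c\varepsilon\|h\|+c\kappa\varepsilon\|Th\|\le c\kappa\varepsilon\|f\|$. Writing $G_N(z)=(zA_N-B_N)^{-1}$, we obtain on the circle
\begin{equation}\label{eq:circle}
\|G_N\|\le c\kappa,\qquad \|\cR G_N\|\le c\delta,\qquad \|G_N\cR^{*T}\|\le c\delta,\qquad \|\cR G_N\cR^{*T}\|\le c\delta^2.
\end{equation}
So \eqref{eq:count} holds at $r_\mu$. By Lemma~\ref{lem:count}, exactly one Ritz value $k_N$ lies in $|z|\ge r_\mu$, it is simple, and $k_N>r_\mu$.

\emph{Step 3: the test and the prefactors.} Apply Lemma~\ref{lem:pole} with $a=k_N$ and $r=r_\mu$ to the four functions in \eqref{eq:circle}. By \eqref{eq:Gamma} and \eqref{eq:split},
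\[
\frac1{|a_N|}\le c\kappa(k_N-r_\mu),\qquad \omega(r_\mu)\le c\delta,\qquad \theta(r_\mu)\le c\delta^2,\qquad \eta_N\le c\delta^2(k_N-r_\mu).
\]
As $k_N\ge k_-$, we get $k_N-r_N\le c\delta^2(k_N-r_\mu)$. Hence $r_N\ge r_\mu$ and $r_N\ge\frac34k_N$. So $r_N$ is admissible, $\theta(r_N)\le c\delta^2$ and $\omega(r_N)\le c\delta$. The quotient $\eta_N/(k_N-r_N)$ equals $\alpha_Nk_N/2$ or $0$, so the test is passed.

Next, $g_N\ge(1-c\delta^2)\alpha k_N$ and $\eta_N\le c\delta^2k_N$. Formula \eqref{eq:newC} gives $\Cb_N^k\le(1+c\delta^2)/(\alpha k_N)$, and Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:kclose}
|k-k_N|\le c\delta^2(k_N-r_\mu).
\end{equation}
In particular $|k/k_N-1|\le c\delta^2$ and $k_N\le2k_+$. This proves (i) and (ii).

\emph{Step 4: efficiency.} Since $u$ and $u_N$ are unit vectors, $e_N^u=\dist(u,\Span\{u_N\})\ge\dist(u,\V)$. Let $\hat u=V\xi+Zy$ be the eigenvector with $t=1$ in the proof of Theorem~\ref{thm:main}. Then $y=V_\perp^T\hat u$, so $\|y\|=\|\hat u\|\dist(u,\V)$. Also $\|\hat u\|\le1+c\|R_N\|\le2$ by \eqref{eq:implicit}. Since $R_N\perp\V$, equation \eqref{eq:y} gives
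\[
\|R_N\|\le(k\|A_\perp\|+\|\Theta\|)\|y\|\le c\dist(u,\V).
\]
This proves (iii).

\emph{Step 5: comparison.} Let $Mv=k'v$ with $\|v\|=1$. Then $Pv=v$, and the operator in \eqref{eq:oldC} maps $Av$ to $(k'-k)(k'-k_N)^{-2}v$. A real matrix has the same norm over $\R$ and $\Cx$, so
\[
C_N^k\ge\frac{|k-k'|}{\|A\|\,|k_N-k'|^2}.
\]
Since $|k'|<r_\mu$, \eqref{eq:kclose} gives $|k-k'|\ge(1-c\delta^2)|k_N-k'|$. Together with (ii), this proves (iv).
\end{proof}

\subsection{Choice of the initial space}\label{sec:size}

We now construct resolving spaces without solving any problem \eqref{eq:hf}. The construction uses a truncated Neumann series, as in the width estimates of Bachmayr and Cohen \cite{BC} for coercive source problems.

\begin{proposition}\label{prop:size}
Let $m\ge m_0$, $n\ge0$ and $\rho=(1-\alpha^2/(4\hat\gamma^2))^{1/2}<1$. There is an $(m,\rho^{n+1})$-resolving subspace of $\R^\Nh$ of dimension at most $2m\binom{Q+n}{n}$.

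Consequently, let $0<\delta\le\delta_0$ and let $m$ be the number of eigenvalues of $J$ above $\delta^2/4$. Then Theorem~\ref{thm:eff} applies to every space containing a certain space $\V_0$ with
\[
\dim\V_0\le2m\,\min\{(n+1)^Q,(Q+1)^n\},\qquad n=\lceil c\log(1+\kappa/\delta)\rceil.
\]
\end{proposition}

\begin{proof}
Put $s=\alpha/(2\hat\gamma^2)$. By \eqref{eq:coercive}, $\|I-s\widehat T\|^2\le1-s\alpha+s^2\hat\gamma^2=\rho^2$. We have $\widehat T=\sum_qt_qE_q+\sigma LL^T$ for some $t\in\Cx^Q$. Hence
\[
p(t):=s\sum_{j=0}^n\Big(I-s\sum_{q=1}^Qt_qE_q-s\sigma LL^T\Big)^j=\sum_{|\mathbf a|\le n}t^{\mathbf a}\,p_{\mathbf a}
\]
is a polynomial with $\binom{Q+n}{n}$ real matrix coefficients $p_{\mathbf a}$, which do not depend on $\mu$ or $\lambda$. Let $\V_0$ be spanned by the columns of all $p_{\mathbf a}L$ and $p_{\mathbf a}^TL$. If $Tx\in\Ran L$, then $\widehat Tx\in\Ran L$, so $p(t)\widehat Tx\in\V_0$. Moreover
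\[
\|x-p(t)\widehat Tx\|=\|(I-s\widehat T)^{n+1}x\|\le\rho^{n+1}\|x\|.
\]
The case $T^Tx\in\Ran L$ is identical. For the last assertion, choose $n$ with $\kappa\rho^{n+1}\le\delta/2$.
\end{proof}

\begin{remark}
Without decay of the $\nu_i$, the amount of stored data may have to be exponential in $Q$. By Hoeffding's inequality, a maximal set $\cP\subset\{\pm1\}^p$ with $|\mu\cdot\mu'|\le p/2$ for $\mu\ne\mu'$ has at least $e^{p/8}/2$ elements. For $\mathcal S\subset\cP$, put $A_\mu=I$ and $B_\mu=\diag\big(\frac34,(\mathbf 1_{\mathcal S}(\mu')\,\mu\cdot\mu'/p)_{\mu'\in\cP}\big)$. Then $Q=p+2$ and the gap is at least $1/4$. We have $k_\mu=1$ on $\mathcal S$ and $k_\mu=3/4$ elsewhere. Stored data that yield every $k_\mu$ with error below $1/8$ determine $\mathcal S$, so they occupy at least $\#\cP$ bits for some $\mathcal S$.
\end{remark}

\subsection{Convergence of the greedy algorithm}\label{sec:greedy}

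Let $\Delta_n(\mu)=\|R_N(\mu)\|+\|R_N^*(\mu)\|$ be computed on a space $\V_n$. This is the indicator used for the minicore test of \cite{CDELM}. Given a finite or infinite set $\cP_{\rm train}\subset\cP$, choose $\mu_n\in\cP_{\rm train}$ with $\Delta_n(\mu_n)\ge\frac12\sup_{\cP_{\rm train}}\Delta_n$, and put $\V_{n+1}=\V_n+\Span\{u_{\mu_n},u_{\mu_n}^*\}$.

\begin{proposition}\label{prop:greedy}
Let $\V_0$ satisfy the hypotheses of Theorem~\ref{thm:eff}. Then the test is passed on all of $\cP$ at every step. On $\V_n$, for every $\mu\in\cP_{\rm train}$,
\[
e_N^u+e_N^{u^*}\le\Cb_N^u\Delta_n\le c\,\epsilon_n,\qquad
|k-k_N|\le\Cb_N^k\eta_N\le c\,\kappa\,\epsilon_n^2,
\]
where $\epsilon_n=\exp\big(-c^{-1}(n/m_0)^{1/Q}\big)$.
\end{proposition}

\begin{proof}
Theorem~\ref{thm:eff} applies to each $\V_n$. Let $\mathcal F=\{u_\mu,u_\mu^*:\mu\in\cP_{\rm train}\}$ and $s_n=\sup_{f\in\mathcal F}\dist(f,\V_n)$. Let $d_j$ be the Kolmogorov width of $\mathcal F$, that is, the infimum of $\sup_{f\in\mathcal F}\dist(f,\mathcal W)$ over spaces $\mathcal W$ of dimension at most $j$. By (iii), one of the two vectors added at step $i$, say $f_i$, satisfies $\dist(f_i,\V_i)\ge s_i/c$.

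We follow the volume argument of DeVore, Petrova and Wojtaszczyk \cite{DPW}. By Gram--Schmidt, the product of the $2j$ singular values of the matrix $(f_0,\dots,f_{2j-1})$ is at least $(s_{2j}/c)^{2j}$. Their squares sum to $2j$, and the squares of the $j$ smallest sum to at most $2jd_j^2$. By the inequality of arithmetic and geometric means, the product is at most $(2d_j)^j$. Hence $s_{2j}\le c\sqrt{d_j}$.

Each element of $\mathcal F$ satisfies $Tx=0$ or $T^Tx=0$ with $\lambda=1/k_\mu$. Proposition~\ref{prop:size} with $m=m_0$ therefore gives $d_j\le\rho^{\lfloor(j/(2m_0))^{1/Q}\rfloor}$. So $s_n\le c\,\epsilon_n$, and (i)--(iii) give the claims.
\end{proof}

\section{Application to the multigroup neutron diffusion equations}\label{sec:neutron}

We check Assumption~\ref{ass:struct} for the diffusion model, and then give an initial space suited to a large number of parameters.

\subsection{The model and its constants}

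Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a box made of $K$ unit cubes, the assemblies. For $G$ energy groups, the matrices $A_\mu$ and $B_\mu$ represent the forms
\[
a_\mu(\phi,\psi)=\sum_{i=1}^G\int_\Omega D_i\nabla\phi_i\cdot\nabla\psi_i+\int_\Omega\psi\cdot\Sigma\phi,\qquad
b_\mu(\phi,\psi)=\int_\Omega\psi\cdot\Sigma_f\phi
\]
on $(X_h)^G$, where $X_h\subset H_0^1(\Omega)$ is a finite element space. The parameter $\mu$ fixes, on each assembly, constant values of the diffusion coefficients $D_i$ and of the $G\times G$ removal and fission matrices $\Sigma$ and $\Sigma_f$. We assume
\[
0<D_-\le D_i\le D_+,\qquad \|\Sigma\|\le\Sigma_+,\qquad \|\Sigma_f\|\le\Sigma_{f,+}.
\]
Take for $\|\cdot\|$ the $H^1$ norm and for $|\cdot|_J$ the $L^2$ norm. Residuals are then measured in the discrete dual norm. Assumption~\ref{ass:struct} holds with
\[
\alpha=D_-,\quad \beta_A=D_-+\Sigma_+,\quad \beta_B=\Sigma_{f,+},\quad \gamma=D_++\Sigma_+,\quad Q=K(G+G^2).
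\]
Split each assembly into $j^d$ equal cubes. A function with zero mean on all of them satisfies $\|v\|_{L^2}\le(\pi j)^{-1}\|\nabla v\|_{L^2}$. By the min-max principle,
\begin{equation}\label{eq:nu}
\nu_{GKj^d+1}\le(\pi j)^{-2}.
\end{equation}
Thus $m\le GK\lceil1/\delta\rceil^d$ in Proposition~\ref{prop:size}, and the dimension bound depends on the mesh only through the constants of Assumption~\ref{ass:gap}.

The Robin condition of the minicore test in \cite{CDELM} adds a fixed nonnegative boundary term, with $X_h\subset H^1(\Omega)$. This changes only $\gamma$ and $Q$, so Sections~\ref{sec:apost} and~\ref{sec:eff} apply to it as well. Neither coercivity of $a_\mu$ nor a discrete maximum principle is needed.

\subsection{A coarse mesh as initial space}

We return to Dirichlet conditions. The next result rests on the small amount of extra regularity available for piecewise constant coefficients, which is well known \cite{BGL}. We include the argument to show that the constants do not depend on $K$.

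\begin{proposition}\label{prop:coarse}
Let Assumption~\ref{ass:gap} hold. Suppose that $X_h$ contains the $\mathbb P_1$ space $X_H\subset H_0^1(\Omega)$ of a shape-regular, quasi-uniform simplicial mesh of size $H\le1$. There are $C,s>0$, depending only on $d$, $G$, $k_-$, the coefficient bounds and the mesh regularity, such that $(X_H)^G$ is $(m,CH^s\nu_m^{-1/2})$-resolving for $1\le m\le\Nh$.

In particular, let $\delta$ and $m$ be as in Proposition~\ref{prop:size}. Theorem~\ref{thm:eff} applies to every space containing $(X_H)^G$ as soon as $H^s\le\delta^2/(4C\kappa)$. For $H$ comparable to this threshold, $\dim(X_H)^G=O\big(K(\kappa/\delta^2)^{d/s}\big)$.
\end{proposition}

\begin{proof}
Let $Tx=\ell\in\Ran L$; the transposed case is identical. We have $\langle\psi,\ell\rangle=(\psi,J^{-1}\ell)_{L^2}$ and $|J^{-1}\ell|_J\le\nu_m^{-1/2}\|\ell\|$. Move the zero-order terms to the right-hand side. Each component $x_i$ is then the Galerkin approximation in $X_h$ of the solution $w\in H_0^1(\Omega)$ of
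\[
-\dv(D\nabla w)+w=f,\qquad D=D_i,\qquad \|f\|_{L^2}\le C\nu_m^{-1/2}\|x\|.
\]
By C\'ea's lemma and $X_H\subset X_h$, we have $\dist(x_i,X_H)\le C\dist(w,X_H)$ in $H^1$. It suffices to prove that $\dist(w,X_H)\le CH^s\|f\|_{L^2}$.

Extend $w$ and $f$ by odd reflection, and $D$ by even reflection, across the faces of $\Omega$. The equation then holds on a torus made of $2^dK$ unit cubes, and $\|w\|_{H^1}\le C\|f\|_{L^2}$. Meyers' interior estimate \cite{Meyers} provides $p>2$ and $C$, depending only on $d$ and $D_\pm$, such that
\[
\|\nabla w\|_{L^p(q)}\le C\big(\|w\|_{H^1(3q)}+\|f\|_{L^2(3q)}\big)
\]
for every unit cube $q$, where $3q$ is the concentric cube of side $3$.

Write $v^t=v(\cdot+t)$ for $|t|\le1$, and put $s=\frac12-\frac1p$. The support of $D^t-D$ meets each assembly in a set of measure at most $2d|t|$. H\"older's inequality on each cube, followed by summation of the squares, gives
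\[
\|(D^t-D)\nabla w\|_{L^2}\le C|t|^s\|f\|_{L^2}.
\]
The difference $e=w^t-w$ solves
\[
-\dv(D^t\nabla e)+e=f^t-f+\dv\big((D^t-D)\nabla w\big),
\]
and $\|f^t-f\|_{H^{-1}}\le|t|\,\|f\|_{L^2}$. Hence $\|w^t-w\|_{H^1}\le C|t|^s\|f\|_{L^2}$.

Let $\tilde w$ be the convolution of $w$ with a radial mollifier of radius $H$. The gradient of the mollifier has zero mean, so the last bound gives
\[
\|w-\tilde w\|_{H^1}\le CH^s\|f\|_{L^2},\qquad \|\nabla^2\tilde w\|_{L^2}\le CH^{s-1}\|f\|_{L^2}.
\]
The function $\tilde w$ is odd across each face of $\Omega$, so it vanishes on $\partial\Omega$. Its Lagrange interpolant lies in $X_H$, and the $H^1$ interpolation error is at most $CH\|\nabla^2\tilde w\|_{L^2}$. This proves the first assertion.

For the second, $\nu_{m+1}\le\delta^2/4<\nu_m$. So $\kappa CH^s\nu_m^{-1/2}\le\delta/2$, and \eqref{eq:delta} holds. Finally, $\dim X_H=O(KH^{-d})$.
\end{proof}

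Both dimension bounds are worst-case estimates, and $\kappa$ itself may grow with the size of the core. The validity of the error bounds does not depend on them: Theorem~\ref{thm:main} applies to any reduced space, at every parameter where \eqref{eq:test} holds.

\end{document}
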